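\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tO}{\tilde O}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\dist}{\mathrm{dist}}

\title{Conditional Time Lower Bounds for Fixed-Depth\\ Weisfeiler-Lehman Tests for Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local $2$-FWL is a link-level Weisfeiler-Lehman test that serves a whole batch of target links in one pass. On an $n$-node graph of maximum degree $d$, its sparse implementation tracks up to about $nd^{t+1}$ node pairs at depth $t$. In this paper, we study how far this cost can be lowered. We fix $t$ and ask for the exact partition of $m'=nd^{\mu}$ target links into color classes, for an integer $0\le\mu<t$. We give an algorithm with running time $\tO(nd^{\lceil (t+1+\mu)/2\rceil})$. Our main result is a lower bound against all algorithms: under the Strong Exponential Time Hypothesis, with $d$ any sufficiently small power of $n$, the exponent of $d$ cannot go below $\lfloor (t+1+\mu)/2\rfloor$, provided this number is at least two. The bounds meet at $\sqrt{nm'd^{t+1}}$ when $t+\mu$ is odd, and differ by a factor $d$ otherwise. Under the same hypothesis, we obtain the tight bounds $nd^{2^{t-1}}$ for full $2$-FWL ($t\ge2$, $m'=n$) and $m'd^{t/2}$ for the 0/1 labeling trick (even $t\ge4$, $\mu<t/2$).
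\end{abstract}

\section{Introduction}

A graph neural network (GNN) for link prediction must represent many candidate links of one graph. The cheapest models embed every node once and then combine the two endpoint embeddings~\citep{kipf2016}. They are bounded by the one-dimensional Weisfeiler-Lehman ($1$-WL) test, and miss pairwise information as basic as the number of common neighbors.

Two remedies are widely used. The labeling trick~\citep{zhang2018,zhang2021} marks the endpoints of a target link and reruns the GNN, once per link. \citet{hu2022} instead pass messages between node pairs, so that one run serves the full batch. Their strongest tests are the two-dimensional Folklore test ($2$-FWL) and its local version. The local version is designed to exploit sparsity, and its inference time is their main argument against the labeling trick.

These comparisons concern particular implementations. They do not tell us how much work each test requires, or how much of it can be shared within a batch. The question matters most at small depth, since \citet{hu2022} use one to three pairwise layers.

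In this paper, we answer it in terms of the depth $t$, the maximum degree $d$ and the batch size $m'$. We first show that the sparse implementation of local $2$-FWL can be improved considerably with no loss of power. For example, for even $t$ and $m'=nd$, its cost drops from $nd^{t+1}$ to $\tO(nd^{t/2+1})$. We then prove that this exponent cannot be lowered further, unless the Strong Exponential Time Hypothesis (SETH) fails. The lower bound applies to every algorithm that outputs the same partition of the links as the test. Such an algorithm may use randomness, node identifiers or fast matrix multiplication, and need not pass messages at all. We prove bounds of the same kind for $2$-FWL and the labeling trick. Table~\ref{tab:cost} lists the results and the parameter ranges in which they hold.

\section{Limitations of existing implementations}\label{sec:existing}

Let $G=(V,E,l)$ be a simple undirected graph with $n$ nodes and integer node labels $l$. Throughout, $d\ge2$ bounds the \textbf{maximum} degree, $N(p)$ is the neighbor set of $p$, and $W_\ell(p,q)$ is the number of walks of length $\ell$ from $p$ to $q$. A link is an ordered pair of nodes. We write $\ms{\cdot}$ for multisets, $[n]$ for $\{1,\dots,n\}$, and $1_{\{\cdot\}}$ for indicators. The depth $t\ge1$ is a constant, time is measured on a word RAM, and $\tO$ hides logarithmic factors.

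\subsection{Local $2$-FWL ignores which links are requested}
The dense form of local $2$-FWL updates all $n^2$ pairs, in $O(n^2d)$ time per iteration. The sparse form of \citet[Section~5.4]{hu2022} starts from the edges and extends the tracked pairs by one step per layer. After $t$ extensions there can be on the order of $nd^{t+1}$ of them, and its authors note that it gives up part of the test's power. Neither form becomes cheaper when few links are requested.

\subsection{The labeling trick shares no work between links}
A direct implementation of the labeling trick explores the $t$-hop neighborhood of each target link, which takes $O(m'd^t)$ time. It repeats the same updates for many links, because a node's state does not depend on the marks until their messages arrive.

\section{Fixed-depth Weisfeiler-Lehman tests}

We treat both Folklore tests together. Put $R(p)=N(p)$ for local $2$-FWL, denoted by $2$-FWL$_L$, and $R(p)=V$ for $2$-FWL. The link colors are
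\begin{align}
c^{(0)}(p,q)&=\big(l(p),\,l(q),\,1_{\{p=q\}},\,1_{\{pq\in E\}}\big),\\
c^{(j+1)}(p,q)&=\Big(c^{(j)}(p,q),\ \ms{(c^{(j)}(p,u),c^{(j)}(u,q)) \mid u\in R(p)\cup R(q)}\Big).\label{eq:fwl}
\end{align}
The equality indicator is included as in Appendix~B of \citet{hu2022}. The 0/1 labeling trick for a link $e=(p,q)$ computes
\begin{align}
\chi_e^{(0)}(u)=\big(l(u),1_{\{u\in\{p,q\}\}}\big),\qquad
\chi_e^{(j+1)}(u)=\big(\chi_e^{(j)}(u),\ms{\chi_e^{(j)}(v)\mid v\in N(u)}\big),
\end{align}
and gives $e$ the color $(\chi_e^{(t)}(p),\chi_e^{(t)}(q))$. We write $\bar\chi^{(j)}$ for the colors obtained when no node is marked.

To measure the cost of a test without fixing an architecture, we ask only for what its discriminating power depends on.

\begin{definition}(Link partition)
Given $G$ and a list $S$ of $m'$ links, output an integer name for each link in $S$, so that two links have the same name if and only if they have the same color at depth $t$.
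\end{definition}

\begin{definition}(Required exponent)
Let $\delta>0$ be rational and $\mu\ge0$ be an integer. A test \textbf{requires exponent $\beta$} at $(\delta,\mu)$ if, for every $\varepsilon>0$, no bounded-error randomized algorithm solves link partition in time $O(nd^{\beta-\varepsilon})$ on all inputs with $n$ nodes, maximum degree at most $d=n^\delta$, and $m'\le nd^\mu$.
\end{definition}

Our lower bounds rest on a standard assumption of fine-grained complexity.

\begin{definition}($s$-OV hypothesis)
The $s$-Orthogonal Vectors problem gives $s$ sets of $N$ vectors in $\{0,1\}^{c\log N}$, and asks whether one can choose a vector from each set so that their bitwise AND is zero. The hypothesis states that for every $\varepsilon>0$ there is a $c$ for which no bounded-error randomized algorithm solves this in time $O(N^{s-\varepsilon})$.
\end{definition}

SETH for randomized algorithms implies the $s$-OV hypothesis for every $s\ge2$~\citep{williams2005,vw2018}. We use only $s=2$ and $s=3$.

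\section{The cost of Weisfeiler-Lehman tests for link prediction}

In this section we state our bounds and explain the ideas behind them. The algorithms are given in Section~\ref{sec:impl}, and the lower bounds are proved in the appendix. In all hard instances the target links are non-edges, as is usual in link prediction.

\subsection{Local $2$-FWL can meet in the middle}

\begin{theorem}\label{thm:localup}
For every integer $0\le h\le t$, link partition for $2$-FWL$_L$ can be solved deterministically in time $\tO\big(nd^{h+1}+(n+m')d^{t-h}\big)$. In particular, if $m'\le nd^\mu$ for an integer $0\le\mu<t$, it can be solved in time $\tO\big(nd^{\lceil(t+1+\mu)/2\rceil}\big)$.
\end{theorem}

In early iterations, only pairs of nearby nodes carry more than node-level information. In late iterations, only pairs near a target link or an edge can influence the output. We compute the former up to iteration $h$ and the latter afterwards. Our main theorem says that the work in the middle cannot be avoided.

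\begin{theorem}\label{thm:locallow}
Assume the $2$-OV hypothesis. Let $0\le\mu<t$ be an integer, let $\beta=\lfloor(t+1+\mu)/2\rfloor\ge2$, and let $0<\delta\le1/\beta$. Then $2$-FWL$_L$ at depth $t$ requires exponent $\beta$ at $(\delta,\mu)$, even on unlabeled graphs.
\end{theorem}

The proof is in Appendix~\ref{app:fwl}. It is easy to make a link's color \emph{contain} the answer to an orthogonality question. The difficulty is that link partition reveals only \textbf{whether two colors are equal}, and colors also record much irrelevant information about the vectors. We therefore build twin links whose colors agree in every detail unless an orthogonal pair exists. Their endpoints lie exactly at the limit of what the test can see, where a color depends only on the shortest paths between the endpoints and the colors of the nodes and edges on them. A parity gadget matches up the shortest paths of the twins precisely when there is no orthogonal pair.

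When $t+\mu$ is odd, the two theorems meet at $\sqrt{nm'd^{t+1}}$. Every depth $t\ge2$ has such a batch size: take $m'=nd$ for even $t$, and $m'=n$ for odd $t$. At $\delta=1/\beta$ the lower bound is $n^{2-o(1)}$. So at constant depth and degree $n^{1/\beta}$, the problem already costs as much as writing down the dense table of pairs.

\subsection{The cost of $2$-FWL and of the labeling trick}

For the full test, the exponent doubles with every iteration.

\begin{theorem}\label{thm:full}
Link partition for $2$-FWL can be solved deterministically in time $\tO\big((n+m')d^{2^{t-1}}\big)$. Assuming the $2$-OV hypothesis, for $t\ge2$ and $0<\delta\le2^{1-t}$, the test requires exponent $2^{t-1}$ at $(\delta,0)$, even on unlabeled graphs.
\end{theorem}

The labeling trick can also meet in the middle. Its cost, however, stays linear in the batch size throughout the range below.

\begin{theorem}\label{thm:label}
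Link partition for the 0/1 labeling trick can be solved deterministically in time $\tO\big(nd+m'd^{\lceil t/2\rceil}\big)$. Assuming the $3$-OV hypothesis, for even $t\ge4$, an integer $0\le\mu<t/2$ and $0<\delta\le1/t$, the test requires exponent $\mu+t/2$ at $(\delta,\mu)$, even with a constant number of node labels.
\end{theorem}

The reason is that a node reached by both marks holds a function of three nodes: itself and the two endpoints. Appendix~\ref{app:label} encodes a three-way orthogonality question in this function.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ccc|l}
\toprule
Test & Section~\ref{sec:existing} & Upper bound & Lower bound & Range\\
\midrule
$2$-FWL$_L$ & $t+1$ & $\lceil\frac{t+1+\mu}{2}\rceil$ & $\lfloor\frac{t+1+\mu}{2}\rfloor$ & $\mu<t$, \ $t+\mu\ge3$\\[2pt]
$2$-FWL & -- & $2^{t-1}$ & $2^{t-1}$ & $\mu=0$, \ $t\ge2$\\[2pt]
0/1 labeling & $\mu+t$ & $\mu+t/2$ & $\mu+t/2$ & $\mu<t/2$, \ even $t\ge4$\\
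\bottomrule
\end{tabular}
\caption{Exponents $\beta$ in the cost $nd^\beta$ of link partition for $m'=nd^\mu$ links, with $\mu\ge0$ an integer. The lower bounds assume SETH and that $d$ is a sufficiently small power of $n$.}
\label{tab:cost}
\end{table}

Table~\ref{tab:cost} lets us quantify the benefit of full-batch prediction. For even $t$ and odd $\mu<t/2$, the first and last rows are both tight. The optimal worst-case costs then have ratio $d^{(\mu-1)/2}=\sqrt{m'/(nd)}$, up to $n^{o(1)}$ factors. Thus local $2$-FWL has \textbf{no advantage in the exponent} at $m'=nd$, and a polynomial advantage for the larger batches in this range. This compares costs only, since the two tests are incomparable in power~\citep{hu2022}.

\section{Implementation by sparse signatures}\label{sec:impl}

Define the \textit{horizon} $r_j=j+1$ for $2$-FWL$_L$ and $r_j=2^j$ for $2$-FWL. Two nodes are \textit{$j$-close} if their distance is at most $r_j$. We introduce node colors $z^{(0)}(p)=l(p)$ and
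\begin{align}
z^{(j+1)}(p)&=\big(z^{(j)}(p),\ \ms{c^{(j)}(p,u)\mid u\in R(p),\ u\text{ is $j$-close to }p}\big),
\end{align}
and keep only part of the multiset in Equation~(\ref{eq:fwl}):
\begin{align}
J^{(j)}(p,q)&=\ms{(c^{(j)}(p,u),c^{(j)}(u,q))\mid u\in R(p)\cup R(q),\ u\text{ is $j$-close to both }p,q}.
\end{align}
The \textit{signature} of $(p,q)$ at iteration $j+1$ is
\begin{align}
\big(z^{(j+1)}(p),\ z^{(j+1)}(q),\ c^{(j)}(p,q),\ J^{(j)}(p,q)\big).
\end{align}
We say that one quantity \textit{determines} another if, within the given graph, equal values of the first imply equal values of the second.

\begin{lemma}\label{lem:sig}
For both Folklore tests and every $j\ge0$:
\begin{enumerate}
\item[(a)] $c^{(j)}(p,q)$ determines $W_\ell(p,q)$ for $0\le\ell\le r_j$, and hence whether $p,q$ are $j$-close.
\item[(b)] $c^{(j)}(p,q)$ determines $(z^{(j)}(p),z^{(j)}(q))$. Among pairs that are not $j$-close, the converse holds too.
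\item[(c)] $c^{(j+1)}(p,q)$ and the signature of $(p,q)$ at iteration $j+1$ determine each other.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sig}. In the algorithms below, every multiset is sorted, and all node colors and signatures of one iteration are replaced by integer names through one further sort. This takes time nearly linear in their total length. A pair that is not close is named by the names of its two node colors. By the lemma, two names agree exactly when the colors do.

\subsection{Implementation of $2$-FWL$_L$}

Up to iteration $h$, we store all close pairs in a dictionary. To pass from $j$ to $j+1$, we extend every $j$-close pair by an edge at either end and remove duplicates. This lists all $O(nd^{j+2})$ triples $(p,u,q)$ that contribute to some $J^{(j)}(p,q)$. A pair is $(j+1)$-close exactly when it is $j$-close or has a nonempty $J^{(j)}$, so we obtain all the new close pairs and their signatures. This phase takes $\tO(nd^{h+1})$ time.

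After iteration $h$, we compute only what is requested. Put $Q_t=S$. For $h\le j<t$, let $Q_j$ consist of $Q_{j+1}$, both orientations of every edge, and the pairs
\[
(u,q)\ \text{ with } u\in N(p),\qquad (p,u)\ \text{ with } u\in N(q),\qquad\text{for all }(p,q)\in Q_{j+1}.
\]
Then $|Q_j|=O((n+m')d^{t-j})$. The first phase supplies the name and closeness of each pair in $Q_h$. Given these data for $Q_j$, we get all node colors $z^{(j+1)}$ from the edges. We get the signature and closeness of each pair in $Q_{j+1}$ by scanning at most $2d$ neighbors. This phase takes $\tO((n+m')d^{t-h})$ time. Choosing $h+1=\lceil(t+1+\mu)/2\rceil$ completes the proof of Theorem~\ref{thm:localup}.

\subsection{Implementation of $2$-FWL}

We run the first phase up to iteration $t-1$, now listing triples by joining two $j$-close pairs at their common node. There are $O(nd^{r_{j+1}})$ such triples. The stored $(t-1)$-close pairs give all node colors $z^{(t)}$. For each $(p,q)\in S$, we find $J^{(t-1)}(p,q)$ by scanning the $O(d^{2^{t-1}})$ nodes that are $(t-1)$-close to $p$. This proves the upper bound in Theorem~\ref{thm:full}.

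\subsection{Implementation of the labeling trick}

We compute the unmarked colors $\bar\chi^{(j)}$ once. Let $\dist(u,e)$ be the distance from $u$ to the nearer endpoint of $e$. If $\dist(u,e)>j$, then $\chi_e^{(j)}(u)=\bar\chi^{(j)}(u)$. Otherwise $\chi_e^{(j)}(u)$ contains a mark, and erasing the marks recovers $\bar\chi^{(j)}(u)$. By subtracting multisets, $\chi_e^{(j+1)}(u)$ and
\[
\big(\bar\chi^{(j+1)}(u),\ \chi_e^{(j)}(u),\ \ms{\chi_e^{(j)}(v)\mid v\in N(u),\ \dist(v,e)\le j}\big)
\]
therefore determine each other. We name these triples jointly over all $e\in S$, and only for the nodes with $\dist(u,e)\le\min\{j+1,t-j-1\}$. The other nodes either have their unmarked color or cannot affect the output. Every edge $uv$ used has an endpoint within distance $\min\{j,t-j-1\}\le\lceil t/2\rceil-1$ of $e$. Breadth-first search finds all such edges in $\tO(d^{\lceil t/2\rceil})$ time per link. This proves the upper bound in Theorem~\ref{thm:label}.

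\section{Related Work}

Sparse higher-order tests were developed by \citet{morris2020}. Local $2$-FWL is due to \citet{hu2022}, and \citet{zhang2023} place localized Folklore tests in an expressiveness hierarchy. \citet{zhou2023} keep only the pairs within a fixed distance, which yields a test strictly weaker than $2$-FWL. \citet{chamberlain2023} replace per-link subgraphs by sketches of selected features. Our algorithms leave the output of the test unchanged. The closest algorithmic work is by \citet{tao2024}, who observe that nodes far from a mark keep their unmarked states, and evaluate subgraph GNNs exactly on $(t+1)$-hop ego networks. We use their observation for the labeling trick, and Lemma~\ref{lem:sig} is a counterpart for node pairs. Joining two half-length searches is a classical idea in cycle detection~\citep{alon1997}.

Most lower bounds for WL tests concern running them until they stabilize. \citet{berkholz2017} give a tight bound for a broad class of $1$-WL algorithms, and \citet{grohe2023} show that $k$-FWL can need $\Omega(n^{k/2})$ iterations. Deciding equivalence takes $n^{\Omega(k)}$ deterministic time unconditionally for sufficiently large $k$~\citep{openai2026b}. The closest result to ours is that of \citet{openai2026a}, which uses parity lifts to obtain conditional $n^{\Omega(k)}$ bounds for $k\ge4$ after only two iterations. That result does not cover dimension two or fix the constant in the exponent. We know of no earlier tight bound for link-level tests as a function of depth, degree and batch size.

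Our reductions combine several known tools. Encoding orthogonality by short paths through coordinate nodes follows \citet{roditty2013}. Butterfly graphs were used to embed set disjointness by \citet{patrascu2011}, and cutting vectors into short blocks is standard in reductions from OV. The parity gadget is that of \citet{cai1992}. Our contribution is to arrange these tools so that the full colors of twin links agree on negative instances without spending an extra iteration. This is what makes the exponents exact.

\section{Conclusions}

We have shown how far the implementation of local $2$-FWL can be improved at fixed depth. Under SETH, its optimal cost is $\sqrt{nm'd^{t+1}}$ up to $n^{o(1)}$ factors in the range of Table~\ref{tab:cost} when $t+\mu$ is odd. We have also determined the exponents of $2$-FWL and the labeling trick in their stated ranges. Two questions remain open. When $t+\mu$ is even, our bounds for local $2$-FWL differ by a factor $d$. Moreover, the lower bounds concern the exact partition given by each test, so they do not exclude a cheaper invariant that is strictly more discriminating.

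\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(1997)]{alon1997}
Alon, N., Yuster, R., and Zwick, U. Finding and counting given length cycles. \emph{Algorithmica}, 17(3):209--223, 1997.

\bibitem[Berkholz et~al.(2017)]{berkholz2017}
Berkholz, C., Bonsma, P., and Grohe, M. Tight lower and upper bounds for the complexity of canonical colour refinement. \emph{Theory of Computing Systems}, 60(4):581--614, 2017.

\bibitem[Cai et~al.(1992)]{cai1992}
Cai, J.-Y., F\"urer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.

\bibitem[Chamberlain et~al.(2023)]{chamberlain2023}
Chamberlain, B.~P., Shirobokov, S., Rossi, E., Frasca, F., Markovich, T., Hammerla, N., Bronstein, M.~M., and Hansmire, M. Graph neural networks for link prediction with subgraph sketching. In \emph{ICLR}, 2023.

\bibitem[Grohe et~al.(2023)]{grohe2023}
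Grohe, M., Lichter, M., Neuen, D., and Schweitzer, P. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. In \emph{FOCS}, 2023.

\bibitem[Hu et~al.(2022)]{hu2022}
Hu, Y., Wang, X., Lin, Z., Li, P., and Zhang, M. Two-dimensional Weisfeiler-Lehman graph neural networks for link prediction. arXiv:2206.09567, 2022.

\bibitem[Kipf \& Welling(2016)]{kipf2016}
Kipf, T.~N. and Welling, M. Variational graph auto-encoders. arXiv:1611.07308, 2016.

\bibitem[Morris et~al.(2020)]{morris2020}
Morris, C., Rattan, G., and Mutzel, P. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In \emph{NeurIPS}, 2020.

\bibitem[OpenAI(2026a)]{openai2026a}
OpenAI. Parity lifts and bounded-treewidth witnesses for Weisfeiler--Leman equivalence. Preprint, \url{github.com/openai/math}, 2026a.

\bibitem[OpenAI(2026b)]{openai2026b}
OpenAI. Unconditional time lower bounds for Weisfeiler--Leman equivalence. Preprint, \url{github.com/openai/math}, 2026b.

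\bibitem[P\u{a}tra\c{s}cu(2011)]{patrascu2011}
P\u{a}tra\c{s}cu, M. Unifying the landscape of cell-probe lower bounds. \emph{SIAM Journal on Computing}, 40(3):827--847, 2011.

\bibitem[Roditty \& Vassilevska~Williams(2013)]{roditty2013}
Roditty, L. and Vassilevska~Williams, V. Fast approximation algorithms for the diameter and radius of sparse graphs. In \emph{STOC}, 2013.

\bibitem[Tao et~al.(2024)]{tao2024}
Tao, Q., Wang, X., Zhang, M., Hu, S., Yu, W., and Zhou, J. Exact acceleration of subgraph graph neural networks by eliminating computation redundancy. arXiv:2412.18125, 2024.

\bibitem[Vassilevska~Williams(2018)]{vw2018}
Vassilevska~Williams, V. On some fine-grained questions in algorithms and complexity. In \emph{Proceedings of the International Congress of Mathematicians}, 2018.

\bibitem[Williams(2005)]{williams2005}
Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348(2--3):357--365, 2005.

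\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, B., Feng, G., Du, Y., He, D., and Wang, L. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. In \emph{ICML}, 2023.

\bibitem[Zhang \& Chen(2018)]{zhang2018}
Zhang, M. and Chen, Y. Link prediction based on graph neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Zhang, M., Li, P., Xia, Y., Wang, K., and Jin, L. Labeling trick: A theory of using graph neural networks for multi-node representation learning. In \emph{NeurIPS}, 2021.

\bibitem[Zhou et~al.(2023)]{zhou2023}
Zhou, J., Feng, J., Wang, X., and Zhang, M. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sig}}\label{app:sig}

\begin{proof}
By induction on Equation~(\ref{eq:fwl}), $c^{(j)}(p,q)$ determines $c^{(j)}(q,p)$ and all earlier colors of the pair. In particular it determines whether $q\in R(p)$.

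Part (a) holds for $j=0$. For the inductive step, the case $\ell=0$ is the equality indicator. For $1\le\ell\le r_{j+1}$, use
\[
W_\ell(p,q)=\sum_{u\in N(q)}W_{\ell-1}(p,u)\qquad\text{or}\qquad
W_\ell(p,q)=\sum_{u\in V}W_{\lceil\ell/2\rceil}(p,u)\,W_{\lfloor\ell/2\rfloor}(u,q)
\]
for the local and the full test, respectively.

Part (b) holds for $j=0$. Assuming (b) for $j$, we prove (c) for $j$ and (b) for $j+1$.

By (a), each entry of the multiset in Equation~(\ref{eq:fwl}) tells us whether its node $u$ is $j$-close to $p$ and whether it is $j$-close to $q$. It also tells us whether $u\in R(p)$ and whether $u\in R(q)$. Selecting entries accordingly, and using (b) for $z^{(j)}(p)$ and $z^{(j)}(q)$, we read the signature from $c^{(j+1)}(p,q)$.

Conversely, we rebuild that multiset from the signature. There are four kinds of nodes $u\in R(p)\cup R(q)$.
\begin{enumerate}
\item Nodes that are $j$-close to both endpoints contribute exactly $J^{(j)}(p,q)$.
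\item A node that is $j$-close only to $p$ is not adjacent to $q$, so it lies in $R(p)$ for either test. Take the multiset in $z^{(j+1)}(p)$, and subtract the first components of those entries of $J^{(j)}(p,q)$ that have $u\in R(p)$. What remains is the multiset of $c^{(j)}(p,u)$ over nodes of this kind. By (b), each such color determines $z^{(j)}(u)$, which together with $z^{(j)}(q)$ determines $c^{(j)}(u,q)$.
\item Nodes that are $j$-close only to $q$ are handled symmetrically.
\item Nodes close to neither endpoint occur only for $2$-FWL. Their colors $z^{(j)}(u)$ are what remains of the fixed multiset $\ms{z^{(j)}(u)\mid u\in V}$ after the first three kinds are removed. By (b), these colors, together with $z^{(j)}(p)$ and $z^{(j)}(q)$, determine their entries.
\end{enumerate}
This proves (c), and with it the first statement of (b) for $j+1$. If $p,q$ are not $(j+1)$-close, then $J^{(j)}(p,q)$ is empty and $c^{(j)}(p,q)$ is determined by $z^{(j)}(p)$ and $z^{(j)}(q)$. The signature is then determined by $z^{(j+1)}(p)$ and $z^{(j+1)}(q)$, which gives the second statement.
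\end{proof}

\section{Proof of Theorem~\ref{thm:locallow} and the lower bound in Theorem~\ref{thm:full}}\label{app:fwl}

We first settle the choice of parameters, which is shared with Appendix~\ref{app:label}. We then give a criterion for two colors to agree, and finally construct the graph.

\begin{lemma}\label{lem:param}
Fix a test, integers $s,k\ge2$ and $\mu\ge0$, an integer $\beta\ge\max\{2,\mu+1\}$ with $3\beta+4<3sk$, and $\delta>0$ with $\delta(sk-\beta)\le1$. Suppose that for all constants $c,\eta>0$ and every integer $2\le g\le N^{1/k}$, an $s$-OV instance can be turned into a graph with
\[
O(N^{s+3\eta}/g^\beta)\text{ nodes},\qquad \text{degree }O(gN^{2\eta}),\qquad O(g^\mu N^s/g^\beta)\text{ pairs of twin links},
\]
so that the instance has a solution if and only if some pair of twins gets different colors. Suppose the construction takes time nearly linear in $N$, the node bound times the degree bound, and the number of links. Then, under the $s$-OV hypothesis, the test requires exponent $\beta$ at $(\delta,\mu)$.
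\end{lemma}

\begin{proof}
Suppose an algorithm runs in time $O(nd^{\beta-\varepsilon})$, where $0<\varepsilon\le1$. Put $\kappa=s\delta/(1+\delta\beta)$, and choose a rational $\eta>0$ so that $\theta:=(3\beta+4)\eta\le\varepsilon\kappa/2$. Set
\[
n=\big\lceil N^{(s+\theta)/(1+\delta\beta)}\big\rceil,\qquad d=n^\delta,\qquad g=\lfloor d/N^{3\eta}\rfloor .
\]
Then $nd^\beta=\Theta(N^{s+\theta})$ and $d\ge N^\kappa$. Since $3\eta<\kappa$, we have $g\ge2$ for large $N$. The condition on $\delta$ says that $\delta k/(1+\delta\beta)\le1/s$. Hence $g^k=O(N^{1+\theta/s-3k\eta})$, which is at most $N$ for large $N$.

The graph has $O(N^{s+(3\beta+3)\eta}/d^\beta)=O(nN^{-\eta})$ nodes, degree $O(dN^{-\eta})$ and $O(nd^\mu N^{-\eta})$ links. For large $N$, padding with isolated nodes makes it a valid input. The padding does not affect which original links have equal colors. Building and solving the instance takes time
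\[
\tO(N+nd+nd^\mu+nd^{\beta-\varepsilon})=\tO(N+N^{s-\varepsilon\kappa/2}).
\]
The saving in the exponent does not depend on $c$, contradicting the hypothesis.
\end{proof}

Call a graph \textit{layered} if its nodes have integer levels and every edge joins consecutive levels. A path is \textit{ascending} if its levels increase. The \textit{gap} of $(u,v)$ is the level of $v$ minus that of $u$. The distance of a pair is at least its gap, with equality exactly when an ascending path leads from $u$ to $v$. Let $I(p,q)$ be the subgraph induced by $p$, $q$ and all ascending paths from $p$ to $q$.

\begin{lemma}\label{lem:interval}
Let $(p,q)$ and $(p',q')$ have gap $r_t$ in a layered graph $G$. Let $\varphi$ be a level-preserving isomorphism from $I(p,q)$ to $I(p',q')$. Suppose that on each single node, and on the two endpoints of each single edge, $\varphi$ agrees with some automorphism of $G$. Then $c^{(t)}(p,q)=c^{(t)}(p',q')$.
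\end{lemma}

\begin{proof}
We show by induction on $j$ that $c^{(j)}(u,v)=c^{(j)}(\varphi u,\varphi v)$ for all $u,v\in I(p,q)$ with gap at least $r_j$. For $j=0$ this holds because $\varphi$ preserves labels and adjacency.

Let $(u,v)$ have gap at least $r_{j+1}$. By Lemma~\ref{lem:sig}(c), it suffices to compare signatures. The node colors agree because automorphisms preserve them, and the colors $c^{(j)}$ agree by induction.

A node $w$ contributing to $J^{(j)}(u,v)$ satisfies $\dist(u,w)+\dist(w,v)\le r_{j+1}$. So the gap is exactly $r_{j+1}$, and $w$ lies on an ascending path from $u$ to $v$. This path belongs to $I(p,q)$, and its image shows that $\varphi w$ contributes to $J^{(j)}(\varphi u,\varphi v)$. The same applies to $\varphi^{-1}$, so $\varphi$ matches the contributing nodes bijectively. Each of $(u,w)$ and $(w,v)$ either has gap $r_j$ or is an edge. Its color $c^{(j)}$ is preserved by induction in the first case, and by an automorphism in the second. Hence the two multisets agree.
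\end{proof}

\paragraph{Blocks and addresses.}
Pad the vectors with zeros and cut them into $D\ge2$ blocks of $\lfloor\eta\log_2N\rfloor$ bits each, where $D$ depends only on $c$ and $\eta$. Write $a^i$ for block $i$ of a vector $a$, and $\Omega$ for the set of possible blocks, so that $|\Omega|\le N^\eta$. We use $\wedge$ for bitwise AND, $\mathbf e_i$ for the $i$th unit vector of $\F^D$, and $\oplus\tau$ for the sum of the entries of $\tau\in\F^D$.

Every node on levels $0,\dots,k$ will have an \textit{address} in $[g]^k$. Nodes on levels $\ell-1$ and $\ell$ are \textit{aligned} if their addresses agree outside position $\ell$. From address $x$ on level $0$ to address $y$ on level $k$ there is exactly one sequence of aligned addresses. On level $\ell$ it visits $(y_1,\dots,y_\ell,x_{\ell+1},\dots,x_k)$.

\begin{proof}[Proof of both lower bounds]
For $2$-FWL$_L$, put $k=\lfloor(t+1+\mu)/2\rfloor$ and $k'=t+1-k$. For $2$-FWL, put $k=k'=2^{t-1}$ and $\mu=0$. In both cases
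\[
k+k'=r_t,\qquad k\ge\max\{2,\mu+1\},\qquad k'\ge1,\qquad k-k'\le\mu .
\]
We apply Lemma~\ref{lem:param} with $s=2$ and $\beta=k$. Its numerical conditions follow from these relations and $\delta\le1/k$.

\textbf{Construction.} Split both vector sets into groups of size $g^k$, repeating vectors to fill the last groups. The graph is a disjoint union of one piece for each pair of groups $(a_x)_{x\in[g]^k}$ and $(b_y)_{y\in[g]^k}$. A piece has the following nodes.
\begin{itemize}
\item Level $0$ has a node $(x,\sigma)$ for each address $x$ and each $\sigma\in\F^D$.
\item Each level $1,\dots,k-1$ has a node for each address and each \textit{channel} $(i,w,\pi)\in[D]\times\Omega\times\F$.
\item Level $k$ has a node $(y,\tau)$ for each address $y$ and each $\tau\in\F^D$.
\item Level $k+\ell$, for $1\le\ell\le k'$, has a \textit{collector} $(y',\pi)$ for each $y'\in[g]^{\max\{k-\ell,0\}}$ and each $\pi\in\F$.
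\end{itemize}
We call $\pi$ the \textit{sign} of a channel or collector. The edges, all between consecutive levels, are as follows.
\begin{itemize}
\item $(x,\sigma)$ is joined to the aligned nodes on the channels $(i,w,\sigma_i)$ with $a_x^i\wedge w=0$.
\item Aligned nodes on the same channel are joined.
\item $(y,\tau)$ is joined to the aligned nodes on the channels $(i,b_y^i,\tau_i)$, for $i\in[D]$.
\item $(y,\tau)$ is joined to the collector $(y',\oplus\tau)$ for which $y'$ is a prefix of $y$.
\item A collector $(y',\pi)$ is joined to the collector $(y'',\pi)$ on the next level for which $y''$ is a prefix of $y'$.
\end{itemize}
For each $\xi\in\F^D$, the piece has an automorphism $T_\xi$. It adds $\xi$ to $\sigma$ and $\tau$, adds $\xi_i$ to the signs of the channels of block $i$, and adds $\oplus\xi$ to the signs of the collectors.

For each address $x$ and each string $y'$ on the last level, we request the twins $(p,q_0)$ and $(p,q_1)$, where $p=(x,0)$ and $q_\pi=(y',\pi)$.

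There are $O(N^2/g^{2k})$ pieces. Each has $O(g^k|\Omega|)$ nodes, degree $O(g|\Omega|)$ and at most $g^{k+\mu}$ pairs of twins, and its adjacency lists can be written down directly. It remains to show that the twins have different colors if and only if $a_x\wedge b_y=0$ for some $y$ with prefix $y'$.

Let $Z(y)=\{i\mid a_x^i\wedge b_y^i=0\}$ be the set of orthogonal blocks. By construction,
\begin{align}
W_k\big(p,(y,\tau)\big)=\big|\{i\in Z(y)\mid\tau_i=0\}\big|,\label{eq:paths}
\end{align}
and the path for block $i$ runs along channel $(i,b_y^i,0)$.

\textbf{An orthogonal pair separates the twins.} Consider
\[
F(p,q)=\sum_{v\in V}1_{\{W_k(p,v)=D\}}\,W_{k'}(v,q).
\]
This number is determined by $c^{(t)}(p,q)$. For $2$-FWL, this follows directly from Lemma~\ref{lem:sig}(a). For $2$-FWL$_L$, the indicator is determined by $c^{(k-1)}(p,v)$, and each of the remaining $k'$ iterations can sum over the neighbors of the second endpoint.

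In $F(p,q_\pi)$, only the nodes $v=(y,\tau)$ with prefix $y'$ and $\oplus\tau=\pi$ can contribute. By Equation~(\ref{eq:paths}), such a node contributes exactly when $Z(y)=[D]$ and $\tau=0$. Hence $F(p,q_1)=0$, while an orthogonal pair makes $F(p,q_0)>0$.

\textbf{Otherwise the twins agree.} For each $y$ with prefix $y'$, choose a block $i(y)\notin Z(y)$. Let $\varphi$ fix the nodes below level $k$, send $(y,\tau)$ to $(y,\tau+\mathbf e_{i(y)})$, and flip the sign of every collector.

An ascending path from $p$ enters $(y,\tau)$ along a channel of some block $i\in Z(y)$, so $i\ne i(y)$. Therefore the involution $\varphi$ exchanges the ascending paths from $p$ to $q_0$ with those from $p$ to $q_1$. Every edge of $I(p,q_\pi)$ lies on such a path, so $\varphi$ is an isomorphism from $I(p,q_0)$ to $I(p,q_1)$.

On nodes and edges below level $k$, $\varphi$ agrees with the identity. On $(y,\tau)$ and its edges in $I(p,q_0)$, it agrees with $T_{\mathbf e_{i(y)}}$. On collectors and the edges between them, it agrees with $T_{\mathbf e_1}$. Lemma~\ref{lem:interval} now gives $c^{(t)}(p,q_0)=c^{(t)}(p,q_1)$.
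\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:label}}\label{app:label}

\begin{proof}
Put $k=t/2\ge2$. We apply Lemma~\ref{lem:param} with $s=3$ and $\beta=k+\mu$. Its numerical conditions follow from $\mu<k$ and $\delta\le1/(2k)$. Blocks and addresses are as in Appendix~\ref{app:fwl}.

\textbf{Construction.} Split the first two vector sets into groups of size $g^\mu$, and the third into groups of size $g^k$. List all pairs of a group from the first set and a group from the second, and pack these pairs into bundles of $g^{k-\mu}$. Fill incomplete groups and bundles by repetition.

The graph has one piece for each bundle and each group $(b_y)_{y\in[g]^k}$ of the third set. Index the vectors of the bundle as $a_{\alpha,x}$, with $\alpha\in\{1,2\}$ and $x\in[g]^k$. Here $\alpha$ selects the vector set, the last $k-\mu$ entries of $x$ select the pair of groups, and the first $\mu$ entries select the vector.

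A channel is now a tuple $(\alpha,i,w,\pi)\in\{1,2\}\times[D]\times\Omega\times\F$. Each node is labeled by its level.
\begin{itemize}
\item Level $0$ has the nodes $(\alpha,x,\sigma)$ with $\sigma\in\F^D$. Such a node lies on the channels $(\alpha,i,a^i_{\alpha,x},\sigma_i)$, for $i\in[D]$.
\item Each level $1,\dots,k-2$ has a node for each address and each channel.
\item Level $k-1$ has a \textit{junction} for each address and each $(i,w_1,w_2,w_3,\pi_1,\pi_2)\in[D]\times\Omega^3\times\F^2$ with $w_1\wedge w_2\wedge w_3=0$. It lies on the channels $(1,i,w_1,\pi_1)$ and $(2,i,w_2,\pi_2)$.
\item Level $k$ has the \textit{top nodes} $(y,\tau)$ with $\tau\in\F^D$ and $\oplus\tau=0$.
\end{itemize}
Below level $k$, aligned nodes are joined if they share a channel. A junction is joined to an aligned top node $(y,\tau)$ if $w_3=b_y^i$ and $\pi_1+\pi_2=\tau_i$.

For all addresses $x,x'$ that agree in their last $k-\mu\ge1$ entries, we request the twins $(p_0,q)$ and $(p_1,q)$, where
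\[
p_0=(1,x,0),\qquad p_1=(1,x,\mathbf e_1),\qquad q=(2,x',0).
\]
There are $O(N^3/g^{2k+\mu})$ pieces. Each has $O(g^k|\Omega|^3)$ nodes, degree $O(g|\Omega|^2)$ and $g^{k+\mu}$ pairs of twins, as Lemma~\ref{lem:param} requires.

Fix a pair of twins, and let $\chi_0,\chi_1$ be their colorings. Write $a=a_{1,x}$, $\hat a=a_{2,x'}$ and $Z(y)=\{i\mid a^i\wedge\hat a^i\wedge b_y^i=0\}$. Every triple of input vectors occurs as some $(a,\hat a,b_y)$. So it suffices to show that the twins differ if and only if $Z(y)=[D]$ for some $y$.

\textbf{An orthogonal triple separates the twins.} Let the marked node on side $1$ be $p=(1,x,\sigma)$. Call a junction \textit{hit} if it has two walks of length $k-1$ to marked nodes. It has at most one such walk to each mark. It is therefore hit exactly when $(w_1,w_2,\pi_1,\pi_2)=(a^i,\hat a^i,\sigma_i,0)$ and its address ends in $x_k=x'_k$.

Consequently, $(y,\tau)$ has one hit neighbor for each $i\in Z(y)$ with $\tau_i=\sigma_i$, and no others. It has $D$ hit neighbors exactly when $Z(y)=[D]$ and $\tau=\sigma$. A node's color at iteration $k$ determines whether it is a top node with $D$ hit neighbors. So the color of $p$ at iteration $2k$ determines whether such a node lies within distance $k$. If $Z(y)=[D]$, then $(y,0)$ is such a node for $p_0$. There is none for $p_1$, because $\oplus\mathbf e_1=1$.

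\textbf{Otherwise the twins agree.} Assume that $Z(y)\ne[D]$ for every $y$. Each function $\gamma:\{1,2\}\times[D]\times\Omega\to\F$ acts on the nodes below level $k$ by adding $\gamma(\alpha,i,w)$ to the signs of the channels $(\alpha,i,w,\cdot)$. This is an automorphism of the subgraph below level $k$. Let $\Gamma$ be the set of those $\gamma$ with $\gamma p_0=p_1$ and $\gamma q=q$, that is,
\[
\gamma(1,i,a^i)=1_{\{i=1\}},\qquad\gamma(2,i,\hat a^i)=0\qquad\text{for all }i\in[D].
\]
All other values of $\gamma$ are free.

A \textit{fiber} is a maximal set of nodes that differ only in their $\F$-valued coordinates. On a junction fiber, $\gamma$ changes $\pi_1+\pi_2$ by the \textit{shift} $\gamma(1,i,w_1)+\gamma(2,i,w_2)$. We will use the following fact.
\begin{quote}
$(*)$ If $(w_1,w_2)=(a^i,\hat a^i)$, then every $\gamma\in\Gamma$ has shift $1_{\{i=1\}}$ on the fiber, and $a^i\wedge\hat a^i\wedge w_3=0$. On any other junction fiber, both shifts occur in $\Gamma$.
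\end{quote}

The fibers form an equitable partition. Indeed, below level $k$ they are the orbits of the maps $\gamma$. A junction has $2^{D-2}$ neighbors in each top fiber adjacent to its own fiber, and a top node has two neighbors in each adjacent junction fiber. Hence unmarked colors are constant on fibers. Top nodes are at distance at least $k$ from the marks, so they keep their unmarked colors up to iteration $k-1$.

\textit{Step 1: If $v$ is on level $\ell<k$, $\gamma\in\Gamma$ and $j<2k-\ell$, then $\chi_0^{(j)}(v)=\chi_1^{(j)}(\gamma v)$.}

For $j=0$, this holds because $\gamma$ carries marks to marks. For $j>0$, induction covers the previous color of $v$ and its neighbors below level $k$. If $v$ has top neighbors, then $\ell=k-1$ and $j-1\le k-1$. Their colors are then unmarked, and $v$ and $\gamma v$ have equally many neighbors in each top fiber.

\textit{Step 2: If $i'\notin Z(y)$ and $\xi=\mathbf e_1+\mathbf e_{i'}$, then $\chi_0^{(k)}(y,\tau)=\chi_1^{(k)}(y,\tau+\xi)$.}

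Note that $\oplus\xi=0$, and that $\xi_i=1_{\{i=1\}}$ for all $i\in Z(y)$. The previous colors of the two top nodes agree. Consider an adjacent junction fiber, with block $i$ and $w_3=b_y^i$. By $(*)$, some $\gamma\in\Gamma$ has shift $\xi_i$ on it. Within this fiber, $\gamma$ maps the neighbors of $(y,\tau)$ onto those of $(y,\tau+\xi)$. Step~1 matches their colors at iteration $k-1$.

\textit{Step 3: For each junction fiber $U$ there is a $\gamma_U\in\Gamma$ with $\chi_0^{(k+1)}(u)=\chi_1^{(k+1)}(\gamma_Uu)$ for all $u\in U$.}

Let $U$ have data $(i,w_1,w_2,w_3)$. By $(*)$, we can choose $\gamma_U$ with shift $1_{\{i=1\}}$ if $a^i\wedge\hat a^i\wedge w_3=0$, and with the opposite shift otherwise. Step~1 covers the previous color of $u$ and its neighbors on level $k-2$.

An adjacent top fiber $y$ has $b_y^i=w_3$. In the first case $i\in Z(y)$, and we pick any $i'\notin Z(y)$. In the second case $i\notin Z(y)$, and we pick $i'=i$. Either way, entry $i$ of $\xi=\mathbf e_1+\mathbf e_{i'}$ equals the shift of $\gamma_U$. So, within this top fiber, adding $\xi$ maps the neighbors of $u$ onto those of $\gamma_Uu$. Step~2 matches their colors.

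\textit{Step 4: Descending to the endpoints.}

Call $v$ \textit{pinned} if $v\in\{p_0,q\}$, or if $v$ is on one of the levels $1,\dots,k-2$ and lies on a channel $(1,i,a^i,\cdot)$ or $(2,i,\hat a^i,\cdot)$. All $\gamma\in\Gamma$ send a pinned node $v$ to the same node $v'$. We claim that $\chi_0^{(2k-\ell)}(v)=\chi_1^{(2k-\ell)}(v')$ for every pinned $v$ on level $\ell$.

We use downward induction from $\ell=k-2$. Step~1 always covers the previous color of $v$ and its lower neighbors. If $\ell=k-2$, then within each junction fiber $U$, the map $\gamma_U$ sends the neighbors of $v$ onto those of $v'$, and Step~3 matches their colors. If $\ell<k-2$, the upper neighbors of $v$ are pinned, and the induction hypothesis applies.

At $\ell=0$ we obtain $\chi_0^{(t)}(p_0)=\chi_1^{(t)}(p_1)$ and $\chi_0^{(t)}(q)=\chi_1^{(t)}(q)$. Thus the twins have the same color, and Lemma~\ref{lem:param} completes the proof.
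\end{proof}

\end{document}
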